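# Entanglement of the damped mode under arbitrary Hamiltonians and a local dissipative process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bosonic modes coupled to a single reservoir whose Lindblad operator is linear in the quadratures of one mode. This mode is unentangled in a pure steady state, and we ask how entangled it can be in a mixed one. For every Hamiltonian and every steady state with finite photon-number variance, it shares with the other modes at most one ebit of relative entropy of entanglement and at most two ebits of entanglement of formation. Both constants are optimal within a factor of two. The logarithmic negativity is unbounded in general, but it stays below half an ebit in strictly stable systems with passive quadratic Hamiltonians, where we find its exact supremum. We also characterize the states that such a reservoir can sustain. If undamped auxiliary modes are allowed, a state of finite mean photon number is a limit of reduced steady states if and only if the reservoir changes its entropy at a non-positive rate.

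## I. Introduction

One reservoir attached to one site can drive a whole network of oscillators into an entangled state [1]–[4]. Such a system obeys the master equation

$$\dot\rho=-i[H,\rho]+\sum_{j=1}^{K}\Big(c_j\rho c_j^*-\tfrac12c_j^*c_j\rho-\tfrac12\rho c_j^*c_j\Big).\tag{1}$$

Ma, Woolley, Petersen and Yamamoto [1] divide the systems with a passive Hamiltonian and a single local reservoir into three subclasses: unstable, stable with a mixed steady state, and stable with a pure steady state. They parametrize the states of the third subclass. In all of them the damped mode, through which the squeezing enters, is itself unentangled [1, Lemma 3]. The other modes can be arbitrarily entangled with each other.

This paper asks what remains of that fact when purity is dropped. We show that the entanglement of the damped mode is then bounded by a universal constant, and that this needs neither passivity nor Gaussianity.

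The closest earlier result is due to Linowski, Gneiting and Rudnicki [5]. For two locally damped modes with a quadratic Hamiltonian, they conjectured that the logarithmic negativity of a Gaussian steady state is at most $\ln2$, and proved this in special cases. Our bounds hold for any number of modes and any Hamiltonian, and we show that no bound on the negativity holds in this generality. Other limits on entanglement assume number-conserving interactions [6] or sufficiently strong thermal noise [7]. The states that some Hamiltonian makes stationary under a fixed dissipator are described in [8], [9] by one condition for each moment or eigenspace. We show that auxiliary modes reduce these conditions to one inequality. This is a stationary counterpart of Wilming's theorem on catalytic state conversion [10].

*Notation.* The superscript $^*$ denotes the adjoint of an operator or map, and $^\dagger$ the conjugate transpose of a matrix. The annihilation operators are $a_1,\dots,a_N$, with $a=a_1$ and $\hat n=\sum_ja_j^*a_j$. Coherent states of mode 1 are written $|z\rangle$. The von Neumann entropy is $S$, the relative entropy is $D$, and $g(x)=(x+1)\ln(x+1)-x\ln x$. Logarithms are natural, so one ebit equals $\ln 2$.

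## II. Preliminaries

Unless stated otherwise, entanglement is measured between mode 1 and the other modes. We use five quantities:

- the distillable entanglement $E_D$;
- the relative entropy of entanglement $E_R(\rho)$, the infimum of $D(\rho\|\sigma)$ over separable states $\sigma$;
- the entanglement of formation $E_F$, with continuous pure-state decompositions allowed;
- the logarithmic negativity $E_N(\rho)=\ln\|\rho^{\mathrm{PT}}\|_1$, where PT denotes partial transposition;
- the coherent information $I_c(\rho)=S(\operatorname{tr}_1\rho)-S(\rho)$.

One has $E_D\le E_R$ and $E_D\le E_N$ [11], and $I_c\le E_D$ [12]. The function $E_F$ is lower semicontinuous in trace norm and does not increase on average under local operations [13]. The entropy is continuous on sets of bounded mean photon number [14].

Suppose the $c_j$ are linear in the quadratures. A *solution* of (1) is a family of states $\rho(t)$ with three properties: it is continuously differentiable in trace norm, $\operatorname{tr}\rho(t)\hat n^2$ is locally bounded, and $\rho(t)$ preserves the domain of $H$ and satisfies (1) on it. A *steady state* is a constant solution. In particular, it has finite photon-number variance. It need not be unique.

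Let $\rho=\sum_kp_k|e_k\rangle\langle e_k|\ge0$ have finite trace and finite mean photon number, where $\{e_k\}$ is a complete eigenbasis. For a linear operator $c$, put $w_{jk}=|\langle e_j|c|e_k\rangle|^2$ and

$$\Phi_c(\rho)=\sum_{j,k}w_{jk}\Big(p_k\ln\frac{p_k}{p_j}-p_k+p_j\Big)\in[0,\infty].\tag{2}$$

Terms with $p_j=p_k=0$ are omitted. We write $\Phi=\Phi_a$. Since $\sum w_{jk}(p_j-p_k)=[c,c^*]\operatorname{tr}\rho$, every such state satisfies

$$\Phi(\rho)-1=\sum_{j,k}w_{jk}\,p_k\ln\frac{p_k}{p_j}\qquad(c=a).\tag{3}$$

This is the rate at which the Lindblad operator $a$ changes the entropy; see Lemma 2.

**Lemma 1** ([15, Theorem 1]). *If $\Lambda$ is a channel and $S(\rho)$, $S(\Lambda\rho)$ are finite, then $D(\rho\|\Lambda^*\Lambda\rho)\le S(\Lambda\rho)-S(\rho)$.*

In infinite dimensions this follows from the operator Jensen inequality $\ln(\Lambda^*\tau+\varepsilon)\ge\Lambda^*\ln(\tau+\varepsilon)$, with $\tau=\Lambda\rho$ and $\varepsilon\downarrow0$.

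## III. Constraints

We consider systems subject to the following constraints.

① The Hamiltonian $H$ is any self-adjoint operator.

② All Lindblad operators are linear in the quadratures. The operator $c_1$ acts on mode 1 only, and $\gamma=[c_1,c_1^*]>0$.

Put $\Gamma=\sum_{j=1}^K[c_j,c_j^*]$. The case of a *single reservoir*, considered in [1], is $K=1$, and then $\Gamma=\gamma$.

**Remark 1.** A Gaussian unitary on mode 1 brings $c_1$ to the form $\sqrt\gamma\,a$, up to an irrelevant phase. It preserves the constraints and all five entanglement quantities. We use this form except in Theorem 4 and Example 2.

## IV. Bounds and characterization

The first theorem is the main bound. The proofs of the theorems are in the Appendix.

**Theorem 1.** *Consider a system subject to ① and ②.*

*(a) Every steady state satisfies*

$$I_c\le\ln\frac\Gamma\gamma,\qquad E_D\le E_R\le\ln\Big(1+\frac\Gamma\gamma\Big),\qquad E_F\le g\Big(\frac\Gamma\gamma\Big).\tag{4}$$

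*For a single reservoir, $I_c\le0$, $E_R\le\ln2$ and $E_F\le2\ln2$.*

*(b) If $H$ is allowed to depend on time, every solution satisfies*

$$\frac1T\int_0^Te^{E_R(\rho(t))}\,dt\le1+\frac\Gamma\gamma+\frac{S(\rho(T))}{\gamma T}.\tag{5}$$

**Remark 2.** The operators $c_2,\dots,c_K$ may be nonlocal. Thus (4) also limits every scheme that uses engineered linear reservoirs to protect entanglement against loss. For two locally damped modes, as in [5], let mode 1 be the more strongly damped one. Then $E_R\le\ln3$ for all rates and all Hamiltonians.

**Remark 3.** We have $S(\rho)\le Ng(\operatorname{tr}\rho\hat n/N)$. The last term of (5) therefore vanishes as $T\to\infty$ if the mean photon number grows subexponentially. Under this condition, no time-dependent Hamiltonian beats the bound on $E_R$ in long-time average.

We now fix a single reservoir. Let $\rho$ be an $N$-mode state and $0<p\le1$. Consider sequences of systems that consist of the $N$ modes and finitely many undamped auxiliary modes, with steady states $\rho^{(i)}$ and with projections $E_i$ on the auxiliary modes. We call $\rho$ *attainable with probability $p$* if, for some such sequence,

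$$\operatorname{tr}_{\mathrm{aux}}\big(E_i\rho^{(i)}\big)\to p\rho\quad\text{in trace norm}.\tag{6}$$

For $p=1$ this means that $\rho$ is a limit of reduced steady states.

**Theorem 2.** *A state $\rho$ of finite mean photon number is attainable with probability $p$ if and only if*

$$p\,\Phi(\rho)\le1.$$

*In that case one auxiliary mode and Hamiltonians of finite rank suffice. Moreover, one can arrange that the solution starting in the vacuum converges to $\rho^{(i)}$, and that the operators in (6) have bounded mean photon number.*

**Remark 4.** For a pure state $\psi$, the sum (2) is finite only if $a\psi$ is proportional to $\psi$. Mode 1 is then unentangled, which recovers [1, Lemma 3].

Theorem 2 shows how far the single-reservoir bounds can be improved.

**Theorem 3.** *Over all steady states of two-mode systems with a single reservoir, subject to ① and ②,*

$$\frac1e\le\sup E_D\le\sup E_R\le\ln2,\qquad \ln2\le\sup E_F\le2\ln2,\qquad\sup E_N=\infty.$$

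Finally we return to passive Hamiltonians. After a common phase rotation of the modes, which leaves such a Hamiltonian unchanged, every $c_1$ allowed by ② has the form below, up to a phase.

**Theorem 4.** *Let $K=1$, let $H=\sum_{j,k}R_{jk}a_j^*a_k$ with $R$ Hermitian, and let $c_1=\sqrt\gamma\,(a_1\cosh\alpha+a_1^*\sinh\alpha)$ with $\alpha\ge0$. If the system is strictly stable, its steady state satisfies*

$$E_N\le\tfrac12\ln(1+\tanh2\alpha)<\tfrac12\ln2.\tag{7}$$

*For every $\alpha$, the first bound is approached with $N=2$ and real $R$, that is, within the class of [1].*

**Remark 5.** The value $1/e$ is about $0.53$ ebits. Hence suitable non-quadratic Hamiltonians give the damped mode more distillable entanglement than any system in Theorem 4.

## V. Examples

**Example 1.** For $G>1$, define

$$b_1=\sqrt G\,a_1-\sqrt{G-1}\,a_2^*,\qquad b_2=\sqrt G\,a_2-\sqrt{G-1}\,a_1^*.$$

Let $\rho_{G,n}$ be the state in which $b_1$ is in the vacuum and $b_2$ is thermal with mean photon number $n>0$. Since $a=\sqrt G\,b_1+\sqrt{G-1}\,b_2^*$, we find, as $n\to\infty$,

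$$\Phi(\rho_{G,n})=1+(G-1)(n+1)\ln(1+1/n)\to G,\qquad I_c(\rho_{G,n})=g(Gn+G-1)-g(n)\to\ln G.\tag{8}$$

For any vector in the support of $\rho_{G,n}$, the state of mode 2 is an output of the quantum-limited amplifier of gain $G$. Every such output has entropy at least $g(G-1)$ [16]. Hence

$$E_F(\rho_{G,n})\ge g(G-1).\tag{9}$$

Now let $1<G<\Gamma/\gamma$, and take

$$c_1=\sqrt\gamma\,a,\qquad c_2=\sqrt{\Gamma-\gamma}\;b_2,\qquad H=\tfrac{i\gamma}2\sqrt{G(G-1)}\,(b_1^*b_2^*-b_1b_2).$$

The term $b_1^*b_2^*$ cancels in $-iH-\frac12c_1^*c_1$, so $b_1$ stays in the vacuum. The mode $b_2$ is then amplified at rate $\gamma(G-1)$ and damped at rate $\Gamma-\gamma$. Thus $\rho_{G,n}$ is a steady state for $n=\gamma(G-1)/(\Gamma-\gamma G)$.

Letting $G\uparrow\Gamma/\gamma$ shows that, for given $\Gamma>\gamma$,

$$\sup I_c=\ln\frac\Gamma\gamma,\qquad\ln\frac\Gamma\gamma\le\sup E_D\le\ln\Big(1+\frac\Gamma\gamma\Big),\qquad g\Big(\frac\Gamma\gamma-1\Big)\le\sup E_F\le g\Big(\frac\Gamma\gamma\Big).$$

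Both gaps tend to zero as $\Gamma/\gamma\to\infty$. In this limit a two-mode linear system is optimal among all systems subject to ① and ②.

**Example 2.** In Theorem 4 take

$$R=\omega\begin{bmatrix}\tan\theta&1\\1&-\tan\theta\end{bmatrix},\qquad\omega>0.$$

This is the detuned pair of [3, Appendix B], and it is strictly stable. Its steady state is determined by the matrix $W$ in (15) below. Solving that equation gives

$$W_{22}=-\Big(1+\tan^2\theta-\frac{i\gamma\tan\theta}{2\omega}\Big)^{-1},\qquad W_{12}=W_{22}\tan\theta,\qquad W_{11}=-W_{22}\Big(1-\frac{i\gamma\tan\theta}{2\omega}\Big).$$

Put $x=\cosh2\alpha$ and $y=\sinh2\alpha$. As $\omega\to\infty$, the matrix $W$ becomes real and the covariance matrix tends to $\frac12\operatorname{diag}[xI-yW,\;xI+yW]$. The smaller symplectic eigenvalue $\tilde\nu$ of its partial transpose satisfies

$$2\tilde\nu=\sqrt{x^2-y^2\cos^4\theta}-y\sin\theta\cos\theta.$$

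For $\tan\theta=\sqrt{1-y/x}$ this equals $\sqrt{x(x-y)}$. Hence $E_N\to\frac12\ln(1+y/x)$, which is the bound (7).

## VI. Conclusion

With a single local linear reservoir, the damped mode holds at most one ebit of distillable entanglement in any steady state of finite photon-number variance, whatever the Hamiltonian. With auxiliary modes, and up to an arbitrarily small error, the entropy balance is the only restriction on the states that can be sustained.

The exact suprema of $E_D$, $E_R$ and $E_F$ in Theorem 3 remain open. The Hamiltonians constructed for Theorem 2 are not polynomial in the quadratures, and we make no claim that they are easy to implement.

## VII. Appendix

We first prove three lemmas.

**Lemma 2.** *Every solution of (1), with $H$ possibly time dependent, satisfies*

$$S(\rho(T))-S(\rho(0))=\int_0^T\Big(\sum_{j=1}^K\Phi_{c_j}(\rho(t))-\Gamma\Big)dt.$$

*Proof.* The moment assumption makes the dissipative terms of (1) trace class, so $[H,\rho]$ is bounded. By the Riesz formula, the spectral projection of $\rho$ at a positive eigenvalue also preserves the domain of $H$. It has finite rank and the domain is dense, so its range lies in the domain. Therefore $\langle e_k|[H,\rho]|e_k\rangle=0$ whenever $p_k>0$.

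Let $S_\varepsilon(\rho)=\operatorname{tr}[\varepsilon\ln\varepsilon-(\rho+\varepsilon)\ln(\rho+\varepsilon)]$. This increases to $S(\rho)$ as $\varepsilon\downarrow0$. Using $\operatorname{tr}\dot\rho=0$, we obtain

$$\frac{d}{dt}S_\varepsilon(\rho)=-\operatorname{tr}\big[\dot\rho\ln(1+\rho/\varepsilon)\big]=\sum_{c=c_1,\dots,c_K}\ \sum_{j,k}w_{jk}\,p_k\ln\frac{p_k+\varepsilon}{p_j+\varepsilon}.$$

Each term keeps its sign and grows in modulus as $\varepsilon\downarrow0$. For each $c$, the negative terms have total modulus at most $\sum w_{jk}p_j=\operatorname{tr}\rho cc^*$, which is bounded on $[0,T]$. Integrate in $t$ and apply monotone convergence to the positive and negative parts separately. ∎

For $0<s<1$ and a trace-class operator $X$, define

$$J_s(X|\rho)=\sum_{j,k}\frac{|\langle e_j|X|e_k\rangle|^2}{sp_j+(1-s)p_k}=\sup_Y\frac{|\operatorname{tr}XY^*|^2}{s\operatorname{tr}\rho YY^*+(1-s)\operatorname{tr}\rho Y^*Y},\tag{10}$$

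with $0/0=0$. These are standard monotone forms [17]. The second equality is the Cauchy–Schwarz inequality. The supremum is over bounded $Y$, or equivalently, by strong approximation, over finite matrices in the Fock basis. It shows that $J_s$ decreases when $\rho$ increases.

We have $\langle e_j|[a,\rho]|e_k\rangle=(p_k-p_j)\langle e_j|a|e_k\rangle$. Integrating each term of (10) gives

$$\Phi(\rho)=\int_0^1u_s(\rho)\,ds,\qquad u_s(\rho)=s\,J_s([a,\rho]\,|\,\rho).\tag{11}$$

**Lemma 3.** *The function $\Phi$ is lower semicontinuous in trace norm. If $\mathcal T$ is completely positive and trace non-increasing, then $J_s(\mathcal TX|\mathcal T\rho)\le J_s(X|\rho)$. If in addition $\mathcal T$ acts only on modes other than mode 1, then $\Phi(\mathcal T\rho)\le\Phi(\rho)$.*

*Proof.* For a finite matrix $Y$, the quantity $\operatorname{tr}[a,\rho]Y^*=\operatorname{tr}\rho[Y^*,a]$ is continuous in $\rho$. Hence $u_s$ is lower semicontinuous, and so is $\Phi$ by Fatou's lemma. For the second claim, use the test operator $\mathcal T^*Y$ in (10) and the Kadison–Schwarz inequality. The third claim follows because $[a,\mathcal T\rho]=\mathcal T[a,\rho]$. ∎

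Let $\Lambda_\eta$ be the pure-loss channel of transmissivity $\eta$ on mode 1. The next proof uses a Stam inequality, as do the proofs of quantum entropy power inequalities [18]–[20]. The result sharpens the tangent-line bound that comes from concavity of the entropy in $\eta$; compare [21].

**Lemma 4.** *Every state with $\operatorname{tr}\rho\hat n^2<\infty$ satisfies*

$$S(\Lambda_\eta\rho)-S(\rho)\le\ln\big(\eta+(1-\eta)\Phi(\rho)\big),\qquad0<\eta<1.$$

*Proof.* Assume $\Phi(\rho)<\infty$. Write $\Lambda_\eta\rho=\mathcal B(\rho\otimes\rho_0)$. Here $\rho_0=|0\rangle\langle0|$ is the vacuum of an extra mode $v$, and $\mathcal B$ applies a beam splitter $U$ and traces out $v$. The partial trace of a commutator with $v$ vanishes. Therefore the operators

$$X_1=[a,\rho]\otimes\rho_0,\qquad X_2=\rho\otimes[v,\rho_0]=-\rho\otimes|0\rangle\langle1|$$

satisfy $\mathcal BX_1=\sqrt\eta\,[a,\Lambda_\eta\rho]$ and $\mathcal BX_2=\sqrt{1-\eta}\,[a,\Lambda_\eta\rho]$.

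Put $u=u_s(\rho)$. Relative to $\rho\otimes\rho_0$, the form $J_s$ takes the value $u/s$ at $X_1$ and $1/s$ at $X_2$. These two operators are orthogonal, because their matrices in the product eigenbasis have disjoint supports. Applying Lemma 3 to $\mathcal B$ and $X=\sqrt\eta\,X_1+\sqrt{1-\eta}\,uX_2$ gives

$$u_s(\Lambda_\eta\rho)\le\frac{u}{\eta+(1-\eta)u}.\tag{12}$$

By the moment assumption, $\rho$ lies in the domain of the generator of the loss semigroup. So $t\mapsto\Lambda_{e^{-t}}\rho$ is a solution of (1) with $H=0$ and the single Lindblad operator $a$. For $\eta=e^{-t}$, the right side of (12) equals $1+\frac d{dt}\ln(\eta+(1-\eta)u)$. Lemma 2 and (11) now give

$$S(\Lambda_\eta\rho)-S(\rho)\le\int_0^1\ln\big(\eta+(1-\eta)u_s(\rho)\big)\,ds.$$

Jensen's inequality completes the proof. ∎

### Proof of Theorem 1

We show that every state with $\operatorname{tr}\rho\hat n^2<\infty$ satisfies

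$$I_c\le\ln\Phi,\qquad E_R\le\ln(1+\Phi),\qquad E_F\le g(\Phi).\tag{13}$$

The first inequality follows from Lemma 4 as $\eta\to0$, because $\Lambda_\eta\rho\to|0\rangle\langle0|\otimes\operatorname{tr}_1\rho$.

For the second, consider the separable state

$$\sigma=\int|z\rangle\langle z|\otimes\langle z|\rho|z\rangle\,\frac{d^2z}\pi=\tfrac12\Lambda_{1/2}^*\Lambda_{1/2}\,\rho.$$

To check the identity, apply both one-mode maps to a coherent state $|z_1\rangle\langle z_1|$ and take the expectation in $|z_2\rangle$. Both give $\frac12e^{-|z_1-z_2|^2/2}$, and these numbers determine the map. Lemmas 1 and 4 then give

$$D(\rho\|\sigma)\le\ln2+S(\Lambda_{1/2}\rho)-S(\rho)\le\ln(1+\Phi).$$

For the third, write $\rho=\int\rho_z\,d^2z$ with $\rho_z=\pi^{-1}\sqrt\rho\,(|z\rangle\langle z|\otimes I)\sqrt\rho$. Since $(a-z)\sqrt\rho\,|z\rangle=[a,\sqrt\rho\,]|z\rangle$,

$$\int\operatorname{tr}\big[(a-z)\rho_z(a-z)^*\big]d^2z=\big\|[a,\sqrt\rho\,]\big\|_2^2=\sum_{j,k}w_{jk}\big(\sqrt{p_k}-\sqrt{p_j}\big)^2\le\Phi.$$

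The last step uses $x\ln(x/y)\ge2x-2\sqrt{xy}$. Split each $\rho_z$ into its eigenvectors. In each of them, the entropy of mode 1 is at most $g(\langle(a-z)^*(a-z)\rangle)$. As in [22], the concavity and monotonicity of $g$ give $E_F\le g(\Phi)$.

Finally, $\Phi_{c_1}=\gamma\Phi$ and $\Phi_{c_j}\ge0$. Lemma 2 therefore gives $\gamma\Phi\le\Gamma$ in a steady state, and $\gamma\int_0^T\Phi\,dt\le\Gamma T+S(\rho(T))$ along any solution. With (13), these prove (4) and (5). ∎

### Proof of Theorem 2

*Necessity.* Lemma 2 gives $\Phi(\rho^{(i)})=1$. By Lemma 3, $\Phi$ is at most 1 on the operators in (6), and hence on their limit. Thus $p\Phi(\rho)=\Phi(p\rho)\le1$.

*Sufficiency.* We truncate $\rho$ and embed it in a state whose entropy the reservoir does not change. We then modify this state so that the reservoir does not change the population of any eigenspace. A strong Hamiltonian holds such a state approximately in place.

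*Step 1: truncation.* Let $\mathcal V_M$ be the subspace $\hat n\le2M$. Let $d\le(2M+1)^N$ be its dimension and $\tau_M$ its maximally mixed state. Since $a\mathcal V_M\subset\mathcal V_M$, equation (3) gives $\Phi(\tau_M)=1$. Define

$$\chi=\min\{1,(2-\hat n/M)_+\},\qquad\Delta=[a,\chi],\qquad\rho_M=\chi\rho\chi+M^{-2}\tau_M.$$

Then $\rho_M\to\rho$ with bounded mean photon number, $\|\Delta\|^2\le2/M$, and

$$[a,\rho_M]=\chi[a,\rho]\chi+M^{-2}[a,\tau_M]+\chi\rho\Delta+\Delta\rho\chi.$$

We estimate $\int_0^1sJ_s(\,\cdot\,|\rho_M)\,ds$ on each term. By Lemma 3 and monotonicity in $\rho$, the first two terms give at most $\Phi(\rho)$ and $M^{-2}$. The Cauchy–Schwarz inequality in (10) gives

$$J_s(\chi\rho\Delta|\rho_M)\le\frac2{Ms},\qquad J_s(\Delta\rho\chi|\rho_M)\le\frac2{M(1-s)}.$$

Also $J_s(\Delta\rho\chi|\rho_M)\le2Md$, because $\Delta\rho\chi$ is supported on $\mathcal V_M$, where $\rho_M\ge M^{-2}/d$. The last two terms therefore give $O(M^{-1}\ln M)$. The triangle inequality for the square root of this quadratic form yields $\limsup\Phi(\rho_M)\le\Phi(\rho)$.

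After normalizing $\rho_M$ and decreasing $p$ slightly, we may assume that $\rho$ has support $\mathcal V_M$, that $p<1$, and that $p\Phi(\rho)<1$. The approximants to $p\rho$ built below are supported on $\mathcal V_M$. A diagonal sequence thus gives the general case, with bounded mean photon number.

*Step 2: balancing the entropy.* Let $\tau$ have populations proportional to $y^n$ on the Fock states $n=0,\dots,M'$ of mode 1, with the other modes in the vacuum. By (3), $\Phi(\tau)=1+\langle\hat n\rangle\ln y$. This tends to $\infty$ as $y\to\infty$, and to $0$ as $M'\to\infty$ followed by $y\uparrow1$. By continuity in $y$, we can choose $\tau$ so that $p\Phi(\rho)+(1-p)\Phi(\tau)=1$.

Call a positive definite operator on a finite-dimensional $a$-invariant subspace a *block*. We form direct sums of blocks by labelling the summands with different Fock states of the auxiliary mode. The block $\sigma=p\rho\oplus(1-p)\tau$ satisfies

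$$\sum_{j,k}w_{jk}\,p_k\ln(p_k/p_j)=0.\tag{14}$$

*Step 3: balancing each eigenspace.* Fix $0<\varepsilon<1$. By Dirichlet's simultaneous approximation theorem, there are $h\in(0,1]$ and integers $m_k$ with $|\ln p_k+hm_k|\le\varepsilon h$ for all $k$. Replace each eigenvalue $p_k$ of $\sigma$ by $e^{-hm_k}$, and call the result $\sigma'$.

For any block with eigenvalues $e^{-hm_k}$, call $m_k$ the *level* of the eigenvector $e_k$. Define the net flux across the gap between levels $m$ and $m+1$ by

$$F_m=\sum_{m_k\le m<m_j}w_{jk}e^{-hm_k}-\sum_{m_j\le m<m_k}w_{jk}e^{-hm_k}.$$

For $\sigma'$, the quantity $h\sum_mF_m$ is the left side of (14) at the new eigenvalues. That expression is smooth in the $\ln p_k$, so $|\sum_mF_m|\le C\varepsilon$, where $C\ge1$ depends only on $\sigma$.

We now spread the spectrum, as in the embezzling states of [23]. For $l=1,\dots,L$, take $\lceil Qe^{hl}\rceil$ copies of $e^{-hl}\sigma'$, and form the direct sum of them all. Its trace is at least $QL\operatorname{tr}\sigma'$. Its fluxes are $\tilde F_m=\sum_lQ_lF_{m-l}$, where $Q\le Q_l\le Q+1$. Hence

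$$\sum_m|\tilde F_m|\le C\varepsilon QL+C'(Q+L),$$

where $C'$ depends only on $\sigma'$.

We cancel these fluxes with two-dimensional blocks. Let $|0\rangle$ be the $N$-mode vacuum, let $|1\rangle=a^*|0\rangle$, and let $|r\rangle$, $|r'\rangle$ be unused auxiliary Fock states. For $0<\vartheta\le1$, the vectors

$$f=|0\rangle|r\rangle,\qquad f'=\sqrt\vartheta\,|1\rangle|r\rangle+\sqrt{1-\vartheta}\,|0\rangle|r'\rangle$$

satisfy $af'=\sqrt\vartheta f$ and $af=0$. Give them the levels $m$ and $m+1$, in either order. The only nonzero flux of this block is $F_m=\vartheta e^{-hm}$ or $F_m=-\vartheta e^{-h(m+1)}$.

For each gap between the lowest and highest levels, add such blocks so as to cancel $\tilde F_m$ exactly. If $\tilde F_m=0$, add two blocks with opposite fluxes. The trace added at this gap is at most $6|\tilde F_m|+4e^{-hm}$. Taking first $L$ and then $Q$ large makes the total added trace at most $7C\varepsilon QL$.

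Normalize the result and call it $\sigma''$, with support $\mathcal V$. All its fluxes vanish, and any two consecutive levels are joined by a nonzero matrix element of $a$. If $E$ projects onto the labels of the summands that come from $\rho$, then

$$\operatorname{tr}_{\mathrm{aux}}(E\sigma'')=p\rho+O(\varepsilon).$$

We reserve $r=0$ for one of the two-dimensional blocks, so that $\mathcal V$ contains the vacuum.

*Step 4: the Hamiltonian.* Let $\mathcal D$ be the dissipator on $\mathcal V$ with Lindblad operator $\sqrt\gamma\,a|_{\mathcal V}$. Let $P_m$ project onto level $m$. Then $\operatorname{tr}P_m\mathcal D(\sigma'')=\gamma(F_{m-1}-F_m)=0$, where the fluxes are now those of $\sigma''$.

In each level, take an eigenbasis of $P_m\mathcal D(\sigma'')P_m$, multiply its vectors by phases, and apply the discrete Fourier transform. In the resulting basis $\{f_k\}$ of $\mathcal V$, the state $\sigma''$ is diagonal and $\mathcal D(\sigma'')$ has zero diagonal. So the diagonal of $\sigma''$ is stationary for the Markov chain with rates $|\langle f_j|a|f_k\rangle|^2$.

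Suppose $m\ne m'$ and $P_maP_{m'}\ne0$. Each matrix element of $a$ from level $m'$ to level $m$ is then a nonzero trigonometric polynomial in the phases. For generic phases all these elements are nonzero, so the graph of the chain is connected. A finite chain with a connected graph and a strictly positive stationary distribution is irreducible.

Let $\Pi$ project onto $\mathcal V$, put $H_1=\sum_kk|f_k\rangle\langle f_k|$, and set

$$H=\lambda H_1+\tfrac{i\gamma}2\big[(I-\Pi)a^*a\,\Pi-\Pi a^*a\,(I-\Pi)\big].$$

Both $a$ and $-iH-\frac\gamma2a^*a$ preserve $\mathcal V$. On operators supported there, the generator of (1) is $\mathcal L_\lambda=-i\lambda[H_1,\cdot\,]+\mathcal D$.

Let $X$ be a limit point, as $\lambda\to\infty$, of unit-norm elements of $\ker\mathcal L_\lambda$. Then $[H_1,X]=0$, so $X$ is diagonal. The diagonal of $\mathcal D(X)$ vanishes, because $[H_1,\cdot\,]$ contributes nothing to the diagonal. By irreducibility, $X$ is a nonzero multiple of $\sigma''$.

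It follows that for large $\lambda$ the kernel contains no nonzero traceless element. Thus $\mathcal L_\lambda$ has a unique steady state, and this state tends to $\sigma''$ as $\lambda\to\infty$. A unique steady state of a finite-dimensional Lindblad equation attracts every initial state [24]. In particular it attracts the vacuum, which lies in $\mathcal V$. Letting $\lambda\to\infty$ and then $\varepsilon\to0$ proves (6). ∎

### Proof of Theorem 3

The upper bounds follow from Theorem 1. For the lower bounds we apply Theorem 2 with $N=2$. The Hamiltonians and steady states constructed there are finite matrices in the Fock basis. Relabelling Fock states therefore merges mode 2 and the auxiliary mode into one mode.

Apply Theorem 2 to $\rho_{G,n}$ with $p=1/\Phi(\rho_{G,n})$. Measuring $E_i$ and discarding the auxiliary mode is a local operation. The facts recalled in Section II give

$$\liminf_iE_D(\rho^{(i)})\ge p\,I_c(\rho_{G,n}),\qquad\liminf_iE_F(\rho^{(i)})\ge p\,E_F(\rho_{G,n}).$$

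By (8) and (9), $\sup E_D\ge(\ln G)/G$ and $\sup E_F\ge g(G-1)/G$. Take $G=e$ and $G=2$, respectively.

For the negativity, we use the fact that the Dirichlet integral in the plane does not control point values. There are real functions $\phi\in C_c^\infty(\mathbb C)$ with $\int|\nabla\phi|^2\le2$ and $\phi(0)$ arbitrarily large, for example smoothed truncations of multiples of $\ln(1/|z|)$. A dilation preserves both quantities and achieves $\int\phi^2=1$.

For $0<x<1$ let $\psi=\sqrt{1-x^2}\sum_jx^j|j,j\rangle$. Put $D_z=e^{za^*-\bar za}$ and

$$\rho=\int\phi(z)^2\tau_z\,d^2z,\qquad\tau_z=D_z|\psi\rangle\langle\psi|D_z^*.$$

Since $[a,\tau_z]=-\partial_{\bar z}\tau_z$, we have $[a,\rho]=\int\partial_{\bar z}(\phi^2)\,\tau_z\,d^2z$. Also $|\partial_{\bar z}(\phi^2)|=|\phi||\nabla\phi|$. Hence

$$|\operatorname{tr}[a,\rho]Y^*|^2\le2\int\phi^2\,|\operatorname{tr}\tau_zY^*|^2\,d^2z\le2\min\{\operatorname{tr}\rho YY^*,\ \operatorname{tr}\rho Y^*Y\}.$$

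By (10) and (11), $\Phi(\rho)\le1$. So $\rho$ is a limit of reduced steady states.

Let $\Omega_M=\sum_{j<M}|j,j\rangle$. The partial transpose of $|\Omega_M\rangle\langle\Omega_M|$ has operator norm 1. Therefore $\sup e^{E_N}\ge\langle\Omega_M|\rho|\Omega_M\rangle$ for every $M$. Letting $M\to\infty$ and using Fatou's lemma gives

$$\sup e^{E_N}\ge(1-x^2)\int\phi^2\,\big|\operatorname{tr}D_zx^{a^*a}\big|^2d^2z=\int\phi^2\,\mu e^{-\mu|z|^2}d^2z,\qquad\mu=\frac{1+x}{1-x}.$$

As $x\uparrow1$, the right side tends to $\pi\phi(0)^2$, which is arbitrarily large. ∎

### Proof of Theorem 4

Let $\mathbf e=[1\ 0\ \cdots\ 0]^\top$ and $A=-iR-\frac\gamma2\mathbf e\mathbf e^\top$. Since $A+A^\dagger+\gamma\mathbf e\mathbf e^\top=0$, the steady state is the zero-mean Gaussian state with

$$\langle a_j^*a_k\rangle=\delta_{jk}\sinh^2\alpha,\qquad\langle a_ja_k\rangle=-\tfrac12W_{jk}\sinh2\alpha,\qquad AW+WA^\top+\gamma\mathbf e\mathbf e^\top=0.\tag{15}$$

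With $\xi(t)=\sqrt\gamma\,e^{At}\mathbf e$, we have $W=\int_0^\infty\xi\xi^\top dt$ and $I=\int_0^\infty\xi\xi^\dagger dt$. Hence $\|W\|\le1$.

By the Takagi factorization, $W=U\operatorname{diag}[k_1,\dots,k_N]U^\top$ with $U$ unitary. Allowing complex $k_j$, we choose the phases of the columns of $U$ so that $\beta=U^\dagger\mathbf e$ is real. With $\tilde A=U^\dagger AU$, the diagonal entries of the two matrix equations read

$$2\tilde A_{jj}k_j=-\gamma\beta_j^2,\qquad2\operatorname{Re}\tilde A_{jj}=-\gamma\beta_j^2.$$

If $\beta_j\ne0$, then $\operatorname{Re}(1/k_j)=1$, that is, $|2k_j-1|=1$. If $\beta_j=0$, the phase of the $j$th column is still free. Since $|k_j|\le1$, we can choose it so that again $|2k_j-1|=1$.

Thus each $k_j$ is the average of $1$ and a complex number of modulus one. In the modes $d_j=\sum_k\bar U_{kj}a_k$, the covariance matrix is therefore $V=\frac12(V_0+V_1)$. Here $V_0=\frac12\operatorname{diag}[e^{-2\alpha}I,\,e^{2\alpha}I]$, and $V_1$ is obtained from $V_0$ by a phase rotation of each mode. In particular $V_1\ge\frac12e^{-2\alpha}I$, so

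$$V\ge\tfrac12\operatorname{diag}\big[e^{-2\alpha}I,\ \cosh(2\alpha)I\big].\tag{16}$$

We have $a_1=\sum_j\beta_jd_j$ with $\beta$ a real unit vector. So a real orthogonal change of the $d_j$ makes $a_1$ the first mode, and the remaining modes are then combinations of $a_2,\dots,a_N$. The right side of (16) is invariant under this change and under partial transposition. Hence every symplectic eigenvalue $\tilde\nu_j$ of the partial transpose satisfies

$$2\tilde\nu_j\ge\big(e^{-2\alpha}\cosh2\alpha\big)^{1/2}=(1+\tanh2\alpha)^{-1/2}.$$

For a Gaussian state, $E_N=\sum_j\max\{0,-\ln2\tilde\nu_j\}$ [25]. When one party holds a single mode, at most one term is nonzero [26]. This proves (7), and Example 2 shows that the bound is approached. ∎

## References

[1] S. Ma, M. J. Woolley, I. R. Petersen, and N. Yamamoto, "Pure Gaussian quantum states from passive Hamiltonians and an active local dissipative process," arXiv:1608.02698.

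[2] S. Zippilli, J. Li, and D. Vitali, *Phys. Rev. A* 92, 032319 (2015).

[3] Y. Yanay and A. A. Clerk, *Phys. Rev. A* 98, 043615 (2018).

[4] S. Zippilli and D. Vitali, *Phys. Rev. Lett.* 126, 020402 (2021).

[5] T. Linowski, C. Gneiting, and Ł. Rudnicki, "Stabilizing entanglement in two-mode Gaussian states," arXiv:2007.04004.

[6] B. Longstaff, M. G. Jabbour, and J. B. Brask, "Impossibility of bosonic autonomous entanglement engines in the weak-coupling limit," arXiv:2212.13309.

[7] A. Li, D. Miki, and Y. Chen, "Universal bound for entanglement generation," arXiv:2605.26215.

[8] S. Sauer, C. Gneiting, and A. Buchleitner, *Phys. Rev. Lett.* 111, 030405 (2013).

[9] T. Linowski, Ł. Rudnicki, and C. Gneiting, "Spectral stabilizability," arXiv:2212.12245.

[10] H. Wilming, "Entropy and reversible catalysis," *Phys. Rev. Lett.* 127, 260402 (2021).

[11] R. Horodecki, P. Horodecki, M. Horodecki, and K. Horodecki, *Rev. Mod. Phys.* 81, 865 (2009).

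[12] I. Devetak and A. Winter, *Proc. R. Soc. A* 461, 207 (2005).

[13] M. E. Shirokov, *Izv. Math.* 74, 849 (2010).

[14] A. Wehrl, *Rev. Mod. Phys.* 50, 221 (1978).

[15] F. Buscemi, S. Das, and M. M. Wilde, *Phys. Rev. A* 93, 062314 (2016).

[16] V. Giovannetti, A. S. Holevo, and R. García-Patrón, *Commun. Math. Phys.* 334, 1553 (2015).

[17] A. Lesniewski and M. B. Ruskai, *J. Math. Phys.* 40, 5702 (1999).

[18] R. König and G. Smith, *IEEE Trans. Inf. Theory* 60, 1536 (2014).

[19] G. De Palma and D. Trevisan, *Commun. Math. Phys.* 360, 639 (2018).

[20] S. Beigi and H. Mehrabi, "Monotonicity of the von Neumann entropy under quantum convolution," arXiv preprint (2025).

[21] N. Lupu-Gladstein, A. Hertz, K. Heshami, and A. Z. Goldberg, "Entanglement, loss, and quantumness: When balanced beam splitters are best," arXiv:2411.03423.

[22] A. Hertz, N. J. Cerf, and S. De Bièvre, "Relating the entanglement and optical nonclassicality of multimode states of a bosonic quantum field," arXiv:2004.11782.

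[23] W. van Dam and P. Hayden, *Phys. Rev. A* 67, 060302 (2003).

[24] S. G. Schirmer and X. Wang, *Phys. Rev. A* 81, 062306 (2010).

[25] G. Vidal and R. F. Werner, *Phys. Rev. A* 65, 032314 (2002).

[26] A. Serafini, *Phys. Rev. Lett.* 96, 110402 (2006).
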